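# Hotelling's condition $n>p$ for high dimensional dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ independent normal vectors of dimension $p$ with unknown covariance matrix, a test for the mean can be uniformly consistent in Mahalanobis distance exactly when $n>p$. We show that for an $M$-dependent stationary Gaussian process with unknown autocovariances, the condition becomes $n>p+M(p^2-1)$. If it fails, no test has worst case power above its level, however distant the alternative. If it holds, Hotelling's statistic computed from overlapping stacks of $M(p-1)+1$ observations is uniformly consistent. The cost of dependence persists as $n$ grows. For fixed $M\ge1$ and large $p$, the smallest uniformly detectable squared distance lies between $(cp)^{2Mp}$ and $(Cp)^{2Mp}$, compared with $\sqrt p$ under independence. When distance is measured through the covariance matrix of the sample mean, the optimal rate is $\sqrt p\,(1+Mp^2/n)$ and an exact $F$ test attains it.

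*MSC:* Primary 62H15; secondary 62C20, 62M10.

*Keywords:* High dimension, dependent data, mean vector testing, Hotelling's $T^2$, minimax separation.

## 1. Introduction

Brain images, asset returns and simulation output are recorded as vectors over time. Their coordinates may be strongly correlated, and so may neighbouring observations. A mean vector that is small in every coordinate can then be large relative to the noise. The Mahalanobis distance measures this relative size without reference to a coordinate system.

Given $p$-dimensional observations $X_1,\dots,X_n$ with common mean $\mu$, consider
$$H_0:\mu=0\qquad\text{versus}\qquad H_A:\mu\ne0. \tag{1.1}$$
For independent $N(\mu,\Sigma)$ data and $n>p$, Hotelling's test [10] has exact level. Its power tends to one as $n\mu'\Sigma^{-1}\mu\to\infty$, uniformly in $\Sigma$. No test has this property when $n\le p$. The tests of Dempster [8], Bai and Saranadasa [3] and Chen and Qin [5] apply beyond this limit, and they measure $\mu$ in the Euclidean norm.

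Ayyala, Park and Roy [2] carried the Euclidean approach over to $M$-dependent stationary Gaussian processes with $p=O(n)$. Their proofs were corrected in [6]. More general dependence has since been handled by self-normalization [20], band exclusion [22], linear process methods [11] and factor adjustment [19]. These tests use sums of squares or maxima of coordinates, and their theory restricts the autocovariances. In fixed dimension, Hotelling's statistic is commonly applied to batch means and justified by a central limit theorem [14]. For regressions with scalar autocorrelated errors, Preinerstorfer and Pötscher [16, 17] give a finite sample theory of size control and of vanishing power. None of these works says what becomes of the condition $n>p$ under dependence, and we know of no earlier minimax bounds for this question.

In this paper we answer it for the model of [2], with their growth and trace conditions removed. Keeping every $(M+1)$th observation gives an exact test once $n>p(M+1)$, which suggests a threshold linear in $p$. The true threshold is quadratic:
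$$n>p+M(p^2-1).$$
For $p=100$, dependence at a single lag raises the required sample size from $101$ to $10{,}100$. We also determine how large the distance must be above the threshold. The lower bounds apply to all tests, invariant or not.

Section 2 introduces the distances and the test statistics. Section 3 states the finite sample results and Section 4 treats two samples. Section 5 concludes, and the proofs are collected in the Appendix.

## 2. One Sample case

Let $X_t$ be a stationary Gaussian process in $\mathbb R^p$ with mean $\mu$ and autocovariances $\Gamma(h)$ that vanish for $|h|>M$. The bound $M$ is known, and $M\ge1$ unless stated otherwise. We assume only that the covariance matrix $\Sigma_n$ of $(X_1',\dots,X_n')'$ is nonsingular. By the Wold decomposition,
$$X_t=\mu+A(B)\varepsilon_t,\qquad A(z)=\sum_{h=0}^MA_hz^h, \tag{2.1}$$
where $B$ is the backshift operator, the $A_h$ are $p\times p$ matrices and the $\varepsilon_t$ are independent $N(0,I_p)$.

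Let $\mathcal I_n=(\mathbf 1\otimes I_p)'\Sigma_n^{-1}(\mathbf 1\otimes I_p)$ be the information matrix for $\mu$, and let $\Omega_n=n\,Cov(\overline X_n)$ as in [2]. The squared Mahalanobis distances of the sample and of the sample mean are
$$\Delta_n=\mu'\mathcal I_n\mu,\qquad \overline\Delta_n=n\,\mu'\Omega_n^{-1}\mu .$$
We have $\overline\Delta_n\le\Delta_n$, and both equal $n\mu'\Sigma^{-1}\mu$ under independence. The quantity $\Delta_n$ is twice the Kullback–Leibler divergence between the law of the sample and the same law with the mean removed.

Fix $0<\alpha<\beta<1$. A possibly randomized test has level $\alpha$ if it rejects with probability at most $\alpha$ under every process in the model with $\mu=0$. Define the minimax separation
$$\Lambda(n,p,M)=\inf\{\lambda:\ \text{some level $\alpha$ test has power at least $\beta$ whenever }\Delta_n\ge\lambda\},$$
with $\inf\emptyset=\infty$. Define $\overline\Lambda(n,p,M)$ in the same way from $\overline\Delta_n$. If the autocovariances were known, chi-square tests would make both separations of order $\sqrt p$. Throughout, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\beta$, and
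$$d=M(p-1),\qquad r=Mp,\qquad q=p(d+1),\qquad L=n+M,$$
$$N=q+d+1=p+1+M(p^2-1).$$

To motivate our statistic, take $X_t=\mu+(\xi_{t-1},-\xi_t)'$ plus very small noise, where $\xi_t$ is white noise. Then $X_{t,1}+X_{t-1,2}$ reveals $\mu_1+\mu_2$ almost exactly, although $\Gamma(0)$ is close to the identity. A test must be able to find such relations between lagged values. For exactly singular processes, the theory of minimal polynomial bases [9] shows that $d$ lags suffice. We therefore stack $d+1$ consecutive observations.

Choose integers $\ell\ge1$ and $m\ge q+1$ with $(m+r)\ell\le L$. Put $\phi_\ell(z)=(1+z+\dots+z^{\ell-1})/\ell$ and $\widetilde X_t=\phi_\ell(B)^{r+1}X_t$. For $t_j=(j+r)\ell-M$, let
$$Y_j=\big(\widetilde X_{t_j}',\widetilde X_{t_j-1}',\dots,\widetilde X_{t_j-d}'\big)'\in\mathbb R^q,\qquad 1\le j\le m .$$
These vectors involve only $X_1,\dots,X_n$. With $\overline Y$ and $S_Y$ their sample mean and unbiased sample covariance matrix, define
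$$T_{stack}=m\,\overline Y'S_Y^{-1}\overline Y. \tag{2.2}$$
When $\ell=1$ there is no smoothing, and the $Y_j$ are overlapping stacks of raw observations. A single stack retains a fixed fraction of the information in the whole sample, whatever the autocovariances.

**Proposition 2.1.** *The sequence $Y_j$ is stationary, Gaussian and $r$-dependent, and $V=Cov(Y_1)$ is nonsingular. The quantity $\delta=(EY_1)'V^{-1}EY_1$ satisfies*
$$\delta\le\Delta_n\le e^{4r}\,\frac L\ell\Big(1+\frac{2L}{r\ell}\Big)^{2r}\delta .$$

**Proof:** See Appendix A.1. ∎

A simpler statistic suffices for $\overline\Delta_n$. Suppose $n\ge6Mp$ and take $\ell=\lfloor n/(6p)\rfloor\ge M$. The triangularly weighted batch means $\phi_\ell(B)^2X_{3\ell j}$, $1\le j\le2p$, are independent and identically distributed. Let $T_{batch}$ be their Hotelling statistic. Under $H_0$, the ratio $T_{batch}/(2p-1)$ has exactly the $F_{p,p}$ distribution. Weighting within batches is a known device [4]. Our contribution for this statistic is its optimality.

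## 3. Finite sample properties of the test statistics

The null distribution of $T_{stack}$ depends on the autocovariances, but its quantiles are uniformly bounded. We reject $H_0$ when $T_{stack}>c_\alpha$, where
$$c_\alpha=\frac{2m^2q}{\alpha}\Big(\frac{2^{2r+9}mq}{\alpha}\Big)^{m/(m-q)}. \tag{3.1}$$

**Proposition 3.1.** *The matrix $S_Y$ is almost surely nonsingular. The test has level $\alpha$, and its power is at least $\beta$ whenever $\delta\ge4qc_\alpha/(1-\beta)$.*

**Proof:** See Appendix A.2. ∎

With $\ell=1$ and $m=n-d$, the requirement $m\ge q+1$ reads $n\ge N$. Our first theorem shows that not one observation can be saved.

**Theorem 3.1.** *The separation $\Lambda(n,p,M)$ is finite if and only if $n>p+M(p^2-1)$. More precisely:*

*(i) If $n<N$, then for every level $\alpha$ test and every $\lambda$, the infimum of the power over $\{\Delta_n\ge\lambda\}$ is at most $\alpha$.*

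*(ii) If $n\ge N$, then for the test based on $T_{stack}$ with $\ell=1$ and $m=n-d$, this infimum tends to one as $\lambda\to\infty$.*

**Proof:** See Appendix A.3. ∎

Part (i) rests on an embedding. The model contains, as a limit, the regression of one series on $Mp+1$ lags of each of $p-1$ others. This regression has $q$ coefficients including the intercept, and $n-d$ observations. It has a residual degree of freedom only when $n\ge N$.

For a fixed process with positive definite spectral density, the sample mean is asymptotically efficient and $\Omega_n$ can be estimated consistently. One might therefore expect $\Lambda$ to return to order $\sqrt p$ as $n\to\infty$. It does not.

**Theorem 3.2.** *(i) If $n\ge2N$, then $\Lambda(n,p,M)\le(Cp)^{2Mp}$. This bound is attained by $T_{stack}$ with $m=2q$ and $\ell=\lfloor L/(2q+r)\rfloor$.*

*(ii) If $p\ge C\log(2M)$, then $\Lambda(n,p,M)\ge(cp)^{2Mp}$ for every $n$.*

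*When both conditions hold, $\log\Lambda=2Mp\log p+O(Mp)$ uniformly in $n$.*

**Proof:** See Appendix A.4. ∎

The exponent arises because $\det A(z)$ can vanish to order $Mp$ at $z=1$. The information about $\mu$ then grows like the power $2Mp+1$ of the record length. Learning which combination of lagged variables carries this information shortens the effective record by a factor of order $p$.

**Corollary 3.1.** *Consider confidence regions for $\mu$ that, under every process in the model, have coverage at least $1-\alpha$ and lie in $\{\mu_0:(\mu_0-\mu)'\mathcal I_n(\mu_0-\mu)<\lambda\}$ with probability at least $\beta$. Such a region exists for some finite $\lambda$ if and only if $n\ge N$. For $n\ge2N$ one may take $\lambda=(Cp)^{2Mp}$.*

**Proof:** Such a region yields a level $\alpha$ test with power at least $\beta$ on $\{\Delta_n\ge\lambda\}$, so $n\ge N$ is necessary. Conversely, invert the test based on $T_{stack}$. The event that forces rejection in Appendix A.2 depends only on the centered data. On this event all $\mu_0$ outside the stated ellipsoid are therefore rejected simultaneously. ∎

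The sample size $Mp^2$ remains critical even if we only wish to compete with the known-covariance statistic $n\overline X_n'\Omega_n^{-1}\overline X_n$.

**Theorem 3.3.** *If $n\ge6Mp$, then*
$$c\sqrt p\Big(1+\frac{Mp^2}n\Big)\le\overline\Lambda(n,p,M)\le C\sqrt p\Big(1+\frac{Mp^2}n\Big).$$
*The upper bound is attained by the exact $F$ test based on $T_{batch}$.*

**Proof:** See Appendix A.5. ∎

Suppose $M$ is fixed and $p/n$ tends to a small positive constant, as is allowed in [2]. Under independence, Hotelling's test would detect squared distances of order $n^{1/2}$. Under $M$-dependence, $\overline\Lambda$ is of order $n^{3/2}$ and $\Lambda$ is infinite. To keep the rate $n^{1/2}$ one must restrict the autocovariances or change the distance.

## 4. Two Sample Case

Consider independent samples of sizes $n_1$ and $n_2$ from two processes in the model. Their means are $\mu^{(1)},\mu^{(2)}$ and their information matrices are $\mathcal I^{(1)},\mathcal I^{(2)}$. As in [2], the two autocovariance structures may differ. The squared distance from the hypothesis $\mu^{(1)}=\mu^{(2)}$ is
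$$\Delta^{(1,2)}=\min_{\mu_0}\sum_{k=1}^2(\mu^{(k)}-\mu_0)'\mathcal I^{(k)}(\mu^{(k)}-\mu_0).$$
Let $\Lambda^{(1,2)}$ be the corresponding minimax separation.

**Theorem 4.1.** *The separation $\Lambda^{(1,2)}$ is finite if and only if $\min(n_1,n_2)\ge N$. Both bounds of Theorem 3.2 hold for $\Lambda^{(1,2)}$, with $n=\min(n_1,n_2)$.*

**Proof:** See Appendix A.6. ∎

## 5. Conclusion

Under $M$-dependence, Hotelling's condition becomes $n>p+M(p^2-1)$. The minimax separation is then $p^{2Mp}e^{O(Mp)}$ in the distance of the full sample, and of order $\sqrt p(1+Mp^2/n)$ in the distance of the sample mean, over the ranges stated in Section 3.

These are worst case results. The hard processes have singular or nearly singular spectral densities, just as nearly singular covariance matrices cause the classical condition $n>p$. Requiring a positive definite spectral density changes nothing, because such processes are dense in the model and power is continuous in $\Sigma_n$.

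The test based on $T_{batch}$ is exact and can be used as it stands. The critical value (3.1) is very conservative, and its purpose is to establish the theorems. We have not determined the order of $\Lambda$ for $N\le n<2N$, or that of $\overline\Lambda$ for $n<6Mp$.

## Appendix

We begin with two lemmas, one for the upper bounds and one for the lower bounds. For a polynomial $g=\sum g_kz^k$ with scalar or row vector coefficients, write
$$\|g\|^2=\sum_k|g_k|^2=\frac1{2\pi}\int_{-\pi}^\pi|g(e^{i\omega})|^2d\omega .$$
For a $1\times p$ polynomial $u$, the variable $u(B)X_t$ has mean $u(1)\mu$ and variance $\|uA\|^2$. By the Cauchy–Schwarz inequality,
$$\Delta_n=\max_{u\ne0,\ \deg u<n}\frac{|u(1)\mu|^2}{\|uA\|^2}. \tag{A.1}$$
The maximum is the same over real and over complex coefficients. Total variation distance is denoted by $TV$.

The first lemma replaces a long filter by a short one. Its use of the adjugate goes back to the final equations of Zellner and Palm [21]. The estimate is in the spirit of Turán's lemma for exponential polynomials [15].

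**Lemma A.1.** *Let $n>d$. For each $1\times p$ polynomial $u$ of degree less than $n$, there is a complex $1\times p$ polynomial $v$ of degree at most $d$ such that $v(1)=u(1)$ and*
$$|v(z)A(z)|\le e^{2r}\sqrt L\,\Big(1+\frac{L|z-1|}r\Big)^r\|uA\|,\qquad|z|=1 .$$

**Proof:** Suppose first that $A_M$ is invertible. Then $\det A$ has exactly $r$ roots $z_1,\dots,z_r$, counted with multiplicity. Put $\eta=r/L$ and order the roots so that $|z_i-1|\le\eta$ exactly when $i\le s$. Let $g=uA$, which has degree less than $L$. Let $H$ be the Hermite interpolant of $g$, of degree at most $s$, at the nodes $z_0=1,z_1,\dots,z_s$. Set
$$w(z)=\prod_{i>s}\frac{z-z_i}{1-z_i}.$$
Then $w(g-H)=(z-1)(\det A)f$ for some row polynomial $f$. Define
$$v=wu-(z-1)f\,\mathrm{adj}(A).$$
We have $v(1)=u(1)$ and $vA=wH$. Since $\deg(wH)\le r$ and $A_M$ is invertible, $\deg v\le r-M=d$.

On the disc $|z-1|\le\eta$,
$$|g^{(k)}(z)|\le L^k(1+\eta)^L\sum_j|g_j|\le L^ke^r\sqrt L\,\|g\|.$$
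By the Hermite–Genocchi formula, the divided difference $g[z_0,\dots,z_k]$ has norm at most this bound divided by $k!$. Now let $|z|=1$ and $y=1+|z-1|/\eta$. For $i\le s$ we have $|z-z_i|\le\eta y$, so Newton's interpolation formula gives
$$|H(z)|\le e^r\sqrt L\,\|g\|\sum_{k=0}^s\frac{(ry)^k}{k!}\le e^{2r}\sqrt L\,\|g\|\,y^s .$$
Each factor of $w$ has modulus at most $y$, so $|w(z)|\le y^{r-s}$. This proves the bound.

If $A_M$ is singular, apply the result to $A+\epsilon z^MI_p$ and let $\epsilon\to0$. The resulting polynomials $v_\epsilon$ stay bounded, because $v\mapsto\|vA\|^2$ is positive definite on polynomials of degree at most $d$. Any limit point has the required properties. ∎

For the second lemma we allow $M\ge0$ and assume $n>d$. Let $\xi_t\in\mathbb R^{p-1}$ and $\zeta_t\in\mathbb R$ be independent standard Gaussian white noises. Consider the experiment in which one observes
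$$\xi_t\quad(1-M\le t\le n),\qquad U_t=\nu+b(B)\xi_t+a(B)\zeta_t\quad(d<t\le n). \tag{A.2}$$
Here $\nu\in\mathbb R$, $b$ is a real $1\times(p-1)$ polynomial and $a\ne0$ is a real scalar polynomial. Both $a$ and $b$ have degree at most $r$. In matrix form,
$$U\mid\xi\sim N(\nu\mathbf 1+W\theta,\,R_a).$$
The vector $\theta$ lists the $(p-1)(r+1)=q-1$ coefficients of $b$, the matrix $W$ contains the lagged values of $\xi$, and $R_a$ is nonsingular. Put $J(a)=\mathbf 1'R_a^{-1}\mathbf 1$. For a prior $\pi$ on $(\nu,b,a)$, let $Q_\pi$ be the resulting law of $(\xi,U)$.

**Lemma A.2.** *Suppose that a level $\alpha$ test of (1.1) has power at least $\beta$ on $\{\Delta_n\ge\lambda\}$. If $\nu=0$ almost surely under $\pi_0$ and $\nu^2J(a)>\lambda$ almost surely under $\pi_1$, then $TV(Q_{\pi_0},Q_{\pi_1})\ge\beta-\alpha$.*

**Proof:** Let $u(z)=(1,z^M,\dots,z^{M(p-1)})$. Let $D(z)$ be the $p\times(p-1)$ matrix with $j$th column $z^Me_j-e_{j+1}$, so that $uD=0$. Every scalar polynomial of degree at most $Mp$ equals $u$ times a column of degree at most $M$. Hence $uG=(b,a)$ for some $p\times p$ polynomial $G$ of degree at most $M$. For $\kappa>0$ the process
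$$X_t=\nu e_1+\kappa D(B)\xi_t+G(B)(\xi_t',\zeta_t)'$$
is stationary, Gaussian and $M$-dependent, and $u(B)X_t=U_t$.

Define the linear maps
$$\mathcal D\xi=(D(B)\xi_t)_{1\le t\le n},\qquad\mathcal Ux=(u(B)x_t)_{d<t\le n},$$
on $\mathbb R^{(p-1)L}$ and $\mathbb R^{np}$ respectively. The equation $\mathcal D\xi=0$ says that $\xi_{t-M,j}=\xi_{t,j-1}$ for $1\le t\le n$ and $1\le j\le p$, with the convention $\xi_{t,0}=\xi_{t,p}=0$. Induction upward in $j$ gives $\xi_{t,j}=0$ for $t\le n-jM$. Induction downward gives $\xi_{t,j}=0$ for $t>d-jM$. Since $n>d$, the map $\mathcal D$ is injective.

The map $\mathcal U$ is onto, $\mathcal U\mathcal D=0$, and $(p-1)L+(n-d)=np$. Thus the kernel of $\mathcal U$ is the range of $\mathcal D$. If $\mathcal D^+$ is a left inverse of $\mathcal D$, it follows that
$$\Psi_\kappa x=(\kappa^{-1}\mathcal D^+x,\ \mathcal Ux)$$
is a linear bijection. It does not depend on $(\nu,b,a)$.

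Applied to the sample, $\Psi_\kappa$ gives $(\xi+\kappa^{-1}Z,U)$, where $(\xi,Z,U)$ is Gaussian and does not depend on $\kappa$. As $\kappa\to\infty$, the mean and covariance matrix converge to those of $(\xi,U)$, and the limiting covariance matrix is nonsingular. Consequently $\Sigma_n$ is nonsingular for large $\kappa$, the laws converge in total variation, and $\Delta_n\to\nu^2J(a)$.

Let $\varphi$ be the given test, and apply $\varphi\circ\Psi_\kappa^{-1}$ to $(\xi,U)$. Its rejection probability has limit superior at most $\alpha$ when $\nu=0$. It has limit inferior at least $\beta$ when $\nu^2J(a)>\lambda$. Integrating over the priors and using Fatou's lemma completes the proof. ∎

The lower bounds in Theorems 3.2 and 3.3 use two further facts. First, if $\theta\sim N(0,\tau^2I)$, then $U\mid\xi\sim N(\nu\mathbf 1,R_a+\tau^2WW')$. As $\tau\to\infty$,
$$J_\tau:=\mathbf 1'(R_a+\tau^2WW')^{-1}\mathbf 1=\max_{w\neq 0}\frac{(w'\mathbf 1)^2}{w'R_aw+\tau^2|W'w|^2}\ \downarrow\ J_\infty:=\max_{w\ne0,\ W'w=0}\frac{(w'\mathbf 1)^2}{w'R_aw}. \tag{A.3}$$

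Second, for $-L/2<k\le L/2$ and a real vector $w=(w_t)_{t_0\le t\le n}$, put
$$z_k=e^{2\pi ik/L},\qquad\hat w_k=\sum_tw_tz_k^{-t},\qquad\hat\xi_k=L^{-1/2}\sum_{t=1-M}^n\xi_tz_k^t .$$
For scalar polynomials $P$ and $a$ of degree at most $t_0+M-1$, Fourier inversion gives
$$\sum_tw_tP(B)\xi_t=L^{-1/2}\sum_kP(z_k)\hat w_k\hat\xi_k,\qquad w'R_aw=L^{-1}\sum_k|a(z_k)\hat w_k|^2. \tag{A.4}$$
Also $w'\mathbf 1=\hat w_0$ and $|1-z_k|\ge4|k|/L$. The vectors $\hat\xi_k$ with $k\ge0$ are independent, and $\hat\xi_0$ is standard normal. For $0<k<L/2$ we have $\hat\xi_{\pm k}=(g_k\pm i\tilde g_k)/\sqrt2$, with $g_k,\tilde g_k$ independent standard normal vectors.

### A.1. Proof of Proposition 2.1

The first and last observations entering $Y_j$ are $(r+1)(\ell-1)+d$ time points apart. Adding $M$ to this number gives $(r+1)\ell-1$, so the sequence is $r$-dependent.

The linear combinations of the entries of $Y_1$ are the variables $\phi_\ell(B)^{r+1}v(B)X_{t_1}$ with $\deg v\le d$. For $v\ne0$ these are nontrivial combinations of the sample. Hence $V$ is nonsingular and
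$$\delta=\max_{v\neq0,\ \deg v\le d}\frac{|v(1)\mu|^2}{\|\phi_\ell^{r+1}vA\|^2}\le\Delta_n .$$
Take a maximizer $u$ in (A.1), and let $v$ be given by Lemma A.1. On the unit circle, $|\phi_\ell|\le1$ and $|z-1||\phi_\ell|\le2/\ell$. Therefore
$$|\phi_\ell^{r+1}vA|\le e^{2r}\sqrt L\Big(1+\frac{2L}{r\ell}\Big)^r\|uA\|\,|\phi_\ell| .$$
The result follows from $\|\phi_\ell\|^2=1/\ell$ and $v(1)=u(1)$. ∎

### A.2. Proof of Proposition 3.1

We use the net argument for smallest singular values, as in [18]. By linear invariance we may take $V=I_q$. Let $Z$ be the $m\times q$ matrix with rows $(Y_j-EY_j)'$, and let $\Pi=I_m-\mathbf 1\mathbf 1'/m$. Then $(m-1)S_Y=Z'\Pi Z$ and $E\|Z\|_F^2=mq$, where $\|\cdot\|_F$ is the Frobenius norm. Let $\sigma$ be the smallest singular value of $\Pi Z$.

Fix a unit vector $x$. The scalar process $x'Y_j$ is $r$-dependent with variance one. Its Wold polynomial $a$ has degree at most $r$ and no zeros in the open unit disc, so $1=\|a\|\le2^r|a(0)|$. Each difference $x'(Y_{j+1}-Y_j)$ therefore has conditional variance at least $4^{-r}$ given the earlier differences. If $|\Pi Zx|\le2\epsilon$, all $m-1$ differences have modulus at most $2\sqrt2\epsilon$. Bounding the conditional densities gives
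$$P(|\Pi Zx|\le2\epsilon)\le(2^{r+2}\epsilon)^{m-1}.$$

For $0<\epsilon\le K_0$, comparison with the volume of a spherical shell gives an $(\epsilon/K_0)$-net of the unit sphere with at most $2q(3K_0/\epsilon)^{q-1}$ points. Hence
$$P(\sigma\le\epsilon,\ \|Z\|_F\le K_0)\le2q(3K_0)^{q-1}2^{(r+2)(m-1)}\epsilon^{m-q}. \tag{A.5}$$
Since $m>q$, this shows that $\sigma>0$ almost surely.

Now take $K_0^2=2mq/\alpha$ and $\epsilon=(2^{r+4}K_0)^{-m/(m-q)}$. Using $2q\le\alpha K_0^2/2$ and $q+1\le m$, the right side of (A.5) is at most
$$\tfrac\alpha2(2^{r+4}K_0)^m\epsilon^{m-q}=\tfrac\alpha2 .$$
Markov's inequality gives $P(\|Z\|_F>K_0)\le\alpha/2$. Under $H_0$ we have $m|\overline Y|^2\le\|Z\|_F^2$. Thus $T_{stack}\le mK_0^2/\epsilon^2=c_\alpha$ with probability at least $1-\alpha$.

For any $\mu$, the event $\|Z\|_F^2\le mq/(1-\beta)$ has probability at least $\beta$. On this event,
$$T_{stack}^{1/2}\ge\frac{\sqrt m\,|\overline Y|}{\|Z\|_F}\ge\frac{\sqrt{m\delta}}{\|Z\|_F}-1\ge\sqrt{\frac{(1-\beta)\delta}q}-1 .$$
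Since $c_\alpha>1$, the right side exceeds $\sqrt{c_\alpha}$ when $\delta\ge4qc_\alpha/(1-\beta)$. ∎

### A.3. Proof of Theorem 3.1

Part (ii) follows from Propositions 2.1 and 3.1, because the test does not depend on $\beta$.

For part (i) we allow $M\ge0$, and we may assume $n>d$. Indeed, if $n\le d$, pass to the smaller model of order $M'$, where $M'$ is the largest integer with $M'(p-1)<n$. Then $n\le(M'+1)(p-1)\le p+M'(p^2-1)$, so the hypothesis of (i) still holds.

Put $m=n-d$, so that $1\le m\le q$. The $m\times(q-1)$ matrix $W$ of (A.2) has rank at least $m-1$ almost surely. To see this, set $\xi_{t,j}=1$ for $t=d+1+(j-1)(r+1)$ and $\xi_{t,j}=0$ otherwise. Then $W$ is a rectangular identity matrix, so the relevant minor is a nonzero polynomial in $\xi$.

Fix $\gamma$ with $m\gamma^2>\lambda$. Under both priors, let $\theta\sim N(0,\tau^2I)$, and independently let $a$ be the constant $e^S$ with $S$ uniform on $[0,s]$. Under $\pi_0$ let $\nu=0$. Under $\pi_1$ let $\nu=\pm\gamma e^S$ with an independent fair sign, so that $\nu^2J(a)=m\gamma^2>\lambda$. Under $\pi_i$ we then have
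$$U=W\theta+e^S\eta_i,\qquad\eta_0=\zeta,\quad\eta_1=\zeta\pm\gamma\mathbf 1 .$$

Condition on $\xi$, and choose a unit vector $v$ whose orthogonal complement lies in the range of $W$. The variables $e^Sv'\eta_i$ are symmetric, and the logarithms of their moduli are $S+\log|v'\eta_i|$. The total variation distance between their laws is therefore at most
$$s^{-1}E\big|\log|v'\eta_0|-\log|v'\eta_1|\big|\le C_{\gamma,m}/s,$$
where $C_{\gamma,m}$ does not depend on $v$.

We can thus couple $e^S\eta_0$ and $e^S\eta_1$ so that their difference lies in the range of $W$ with probability at least $1-C_{\gamma,m}/s$. A fixed shift within that range changes the law of $W\theta$ by $O(1/\tau)$ in total variation. Dominated convergence gives
$$\limsup_{\tau\to\infty}TV(Q_{\pi_0},Q_{\pi_1})\le C_{\gamma,m}/s .$$
Let $s\to\infty$. By Lemma A.2, no level $\alpha$ test has power at least $\beta$ on $\{\Delta_n\ge\lambda\}$, for any $\beta>\alpha$. ∎

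### A.4. Proof of Theorem 3.2

**Upper bound.** The stated choice gives $\ell\ge1$. Since $q\le pr$, it also gives $L/\ell\le2(2q+r)\le6pr$. Propositions 2.1 and 3.1 yield
$$\Lambda\le e^{4r}\,6pr\,(13p)^{2r}\,\frac{4qc_\alpha}{1-\beta},\qquad c_\alpha=\frac{8q^3}\alpha\Big(\frac{2^{2r+10}q^2}\alpha\Big)^2 .$$
As $q\le pr\le r^2\le4^r$, this is at most $(Cp)^{2r}$.

**Lower bound.** By Theorem 3.1 we may assume $n\ge N$. The condition on $p$ allows us to assume that $p$ is large. We use (A.2) with $a(z)=(1-z)^r$, and compare $J(a)$ with $J_\infty$.

*Step 1: a lower bound for $J(a)$.* For fixed $r$, the order $n^{2r+1}$ is known [1], but we need the dependence on $r$. Put $\ell=\lfloor L/(r+1)\rfloor\ge L/(4r)$. The filter $\phi_\ell^{r+1}$ has degree less than $n-d$ and its coefficients sum to one. Moreover $\phi_\ell^{r+1}a=\ell^{-r}(1-z^\ell)^r\phi_\ell$. Hence
$$J(a)\ge\|\phi_\ell^{r+1}a\|^{-2}\ge4^{-r}\Big(\frac L{4r}\Big)^{2r+1}. \tag{A.6}$$

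*Step 2: a good event.* Let $j$ be the largest odd integer not exceeding $r/4$, and put
$$h=900,\qquad s=\Big\lfloor\frac{p-1}{24h}\Big\rfloor,\qquad K=js .$$
Then $crp\le K\le\min(rp,L/8)$. Call $k$ *low* if $|k|\le K$. Let $\mathcal E$ be the event on which both of the following hold.

(a) For every set $I$ of at most $2hs+1$ consecutive low indices and every $x\in\mathbb C^I$,
$$\tfrac14\sqrt{p-1}\,|x|\le\Big|\sum_{k\in I}x_k\hat\xi_k\Big|\le2\sqrt{p-1}\,|x| .$$

(b) $\sum_{|k|>K}|\hat\xi_k|^2/(16k^2)\le p-1$.

The matrix with columns $\hat\xi_k$, $k\in I\cup(-I)$, is a real standard Gaussian matrix multiplied by a unitary matrix. It has at most $4hs+2\le(p-1)/4$ columns. By [7, Theorem II.13], a standard Gaussian $n_1\times n_2$ matrix with $n_2\le n_1$ has all its singular values within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability at most $2e^{-t^2/2}$.

Apply this with $t=\sqrt{p-1}/4$ to the at most $2K+1$ maximal sets $I$, and use Markov's inequality for (b). We obtain
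$$P(\mathcal E^c)\le2(2K+1)e^{-(p-1)/32}+\frac1{8K}\le\frac{\beta-\alpha}3,$$
where the last inequality uses $cp^2\le K\le Mp^2$ and $p\ge C\log(2M)$.

*Step 3: a localizing polynomial.* Work on $\mathcal E$ and let $W'w=0$. By (A.4),
$$\sum_kP(z_k)\hat w_k\hat\xi_k=0\qquad\text{whenever }\deg P\le r. \tag{A.7}$$
Choose a low index $k_0$ that maximizes
$$\rho^2=\sum_{k\text{ low},\ |k-k_0|\le s}|\hat w_k|^2 .$$
Then $|\hat w_0|\le\rho$, and $\hat w$ has norm at most $\rho$ on any $s$ consecutive low indices.

Let $T_j$ be the Chebyshev polynomial of degree $j$, and put $\psi(y)=\{T_j(y)/(jy)\}^2$. Since $j$ is odd, $\psi$ is a polynomial of degree $2(j-1)$, and $\psi(\sin t)=\{\sin(jt)/(j\sin t)\}^2$. For real $y$ it follows that
$$\psi(y)\ge\tfrac13\ \ (|y|\le1/j),\qquad\psi(y)\le\min\{1,(jy)^{-2}\}\ \ (|y|\le1),\qquad\psi(y)\le(2|y|)^{2j}\ \ (|y|\ge1).$$
Set
$$y_k=\frac{\sin(2\pi k/L)-\sin(2\pi k_0/L)}{2\sin(2\pi K/L)} .$$
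Because $\sin(2\pi k/L)=(z_k-z_k^{-1})/(2i)$, there is a polynomial $P$ of degree at most $4(j-1)\le r$ with $P(z_k)=z_k^{2(j-1)}\psi(y_k)$ for all $k$.

Since $K\le L/8$, low indices satisfy $|y_k|\le1$ and $|k-k_0|/(3K)\le|y_k|\le|k-k_0|/K$. The other indices satisfy $|y_k|\le2|k|/K$. Therefore
$$\begin{aligned}|P(z_k)|&\ge1/3&&\text{for low $k$ with }|k-k_0|\le s,\\ |P(z_k)|&\le9s^2/(k-k_0)^2&&\text{for low }k\neq k_0,\\ |P(z_k)|&\le(4|k|/K)^{r-1}&&\text{for }|k|>K.\end{aligned}$$

*Step 4: an upper bound for $J_\infty$.* By (a), the terms of (A.7) with $k$ low and $|k-k_0|\le hs$ have a sum of norm at least $\sqrt{p-1}\,\rho/12$. Divide the other low indices into blocks of length $s$, moving outward on each side of $k_0$. By (a), their total contribution has norm at most
$$2\sum_{i\ge h}2\sqrt{p-1}\,\frac9{i^2}\,\rho\le\frac{36}{h-1}\sqrt{p-1}\,\rho\le\frac{\sqrt{p-1}\,\rho}{24}.$$

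For $|k|>K$ we have $|P(z_k)|/|a(z_k)|\le(L/K)^rK/(4|k|)$. By the Cauchy–Schwarz inequality, (A.4) and (b), these indices contribute at most
$$(L/K)^rK\sqrt{p-1}\,(L\,w'R_aw)^{1/2}.$$
The three contributions sum to zero. Thus $|\hat w_0|\le\rho\le24(L/K)^rK(L\,w'R_aw)^{1/2}$, and on $\mathcal E$,
$$J_\infty\le J^*:=576\,LK^2(L/K)^{2r}.$$

*Step 5: the priors.* Take $\theta\sim N(0,\tau^2I)$ under both priors. Take $\nu=0$ under $\pi_0$ and $\nu=(\beta-\alpha)/(3\sqrt{J^*})$ under $\pi_1$. Given $\xi$, the two normal laws of $U$ are within $\nu\sqrt{J_\tau}$ in total variation. By (A.3) and Steps 2 and 4,
$$\limsup_{\tau\to\infty}TV(Q_{\pi_0},Q_{\pi_1})\le\tfrac23(\beta-\alpha).$$
Lemma A.2 and (A.6) now give
$$\Lambda\ge\nu^2J(a)\ge\frac c{rK^2}\Big(\frac K{8r}\Big)^{2r}.$$
Since $K\ge crp$ and $rK^2\le r^5\le32^r$, this is at least $(cp)^{2r}$ for a smaller constant $c$. ∎

### A.5. Proof of Theorem 3.3

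**Upper bound.** Let $V$ now denote the covariance matrix of one weighted batch mean. Fix $x\in\mathbb R^p$, and let $a$ be the Wold polynomial of $x'X_t$. Write $a(z)=a(1)+(1-z)\tilde a(z)$ with $\deg\tilde a<M$. In the polynomial
$$n\phi_na=a(1)(1+\dots+z^{n-1})+(1-z^n)\tilde a,$$
the coefficients of $z^M,\dots,z^{n-1}$ equal $a(1)$, and the later coefficients are those of $-\tilde a$. Hence
$$n\,x'\Omega_nx=\|n\phi_na\|^2\ge(n-M)a(1)^2+\|\tilde a\|^2 .$$

We have $\|\phi_\ell^2\|^2\le1/\ell$ and $\|(1-z)\phi_\ell^2\|^2=2/\ell^3$. Also $|\tilde a|\le\sqrt M\|\tilde a\|$ on the unit circle. The triangle and Cauchy–Schwarz inequalities give
$$x'Vx=\|\phi_\ell^2a\|^2\le\Big(\frac{|a(1)|}{\sqrt\ell}+\sqrt{\frac{2M}{\ell^3}}\,\|\tilde a\|\Big)^2\le\Big(\frac1{\ell(n-M)}+\frac{2M}{\ell^3}\Big)\,n\,x'\Omega_nx .$$
Since $\ell\ge n/(12p)$, the noncentrality of the $F$ test satisfies
$$\lambda_F=2p\,\mu'V^{-1}\mu\ge\frac{c\,\overline\Delta_n}{1+Mp^2/n}.$$

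The upper $\alpha$ quantile $f$ of $F_{p,p}$ is at most $1+C/\sqrt p$. The power equals $P(\chi^2_p(\lambda_F)-f\chi^2_p>0)$, with independent chi-square variables. This difference has mean at least $\lambda_F-C\sqrt p$ and variance at most $Cp+4\lambda_F$. By Chebyshev's inequality, the power is at least $\beta$ once $\lambda_F$ exceeds a large constant times $\sqrt p$.

**Lower bound.** We use the standard mixture bound [12]. If $\eta$ is uniform on $\{-1,1\}^k$, the chi-square divergence of the mixture of the laws $N(\gamma\eta,I_k)$ from $N(0,I_k)$ is $\cosh^k(\gamma^2)-1\le e^{k\gamma^4/2}-1$. Consequently
$$TV\le\sqrt k\,\gamma^2. \tag{A.8}$$
Applied to independent observations with identity covariance matrix, this gives $\overline\Lambda\ge c\sqrt p$. That suffices for $p<16$, because $Mp^2/n\le p/6$. It remains to prove $\overline\Lambda\ge cMp^{5/2}/n$ for $p\ge16$.

Let $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$. Take independent standard Gaussian white noises $\xi_t\in\mathbb R^{p_1}$ and $\zeta_t\in\mathbb R^{p_2}$, and set
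$$U_t=\nu+\Theta\xi_t+\zeta_t-\zeta_{t-1},\qquad X_t=\phi_M(B)(\xi_t',U_t')' .$$
This process belongs to the model. By linear invariance, $\overline\Delta_n$ does not depend on $\Theta$. Since $(1-z)\phi_M=(1-z^M)/M$, we find $\overline\Delta_n=Mn^2|\nu|^2/2$.

The sample is a function of $(\xi_t,U_t)$, $2-M\le t\le n$, so it is enough to bound the total variation for these variables. Give $\Theta$ independent $N(0,\tau^2)$ entries under both hypotheses. Take $\nu=0$ under the null and $\nu=\gamma\eta$ under the alternative. Given $\xi$, the coordinate series of $U$ are independent with laws $N(\nu_i\mathbf 1,R_a+\tau^2WW')$, where $a=1-z$ and $W$ has rows $\xi_t'$. By sufficiency and (A.8), the conditional total variation is at most $\min(1,\sqrt p\,\gamma^2J_\tau)$.

Put $K=\lfloor p_1/4\rfloor$. Let $y$ be the shortest real vector with $y'\hat\xi_0=1$ and $y'\hat\xi_k=0$ for $0<|k|\le K$. Then $|y|^{-2}\sim\chi^2_{p_1-2K}$, and $y$ is independent of $(\hat\xi_k)_{|k|>K}$. If $W'w=0$, then (A.4) gives
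$$\hat w_0=-\sum_{|k|>K}\hat w_k\,y'\hat\xi_k .$$
The Cauchy–Schwarz inequality and $|a(z_k)|\ge4|k|/L$ yield
$$J_\infty\le L^3\sum_{|k|>K}\frac{|y'\hat\xi_k|^2}{16k^2},\qquad EJ_\infty\le\frac{L^3}{8K(p_1-2K-2)}\le\frac{Cn^3}{p^2}.$$

Choose $\gamma^2=cp^{3/2}/n^3$ with $c$ small. For large $\tau$, the total variation between the two mixtures is then less than $\beta-\alpha$. Every alternative in the mixture has $\overline\Delta_n=Mn^2p_2\gamma^2/2\ge cMp^{5/2}/(4n)$, which proves the bound. ∎

### A.6. Proof of Theorem 4.1

Apply Corollary 3.1 to each sample with $(\alpha/2,(1+\beta)/2)$ in place of $(\alpha,\beta)$, and call the resulting bounds $\lambda_1$ and $\lambda_2$. Reject when the two confidence regions are disjoint. This test has level $\alpha$. With probability at least $\beta$ both regions lie in their ellipsoids, and a common point would then imply $\Delta^{(1,2)}<\lambda_1+\lambda_2$. Thus $\Lambda^{(1,2)}\le\lambda_1+\lambda_2$, which gives the upper bounds.

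Conversely, suppose that a level $\alpha$ two sample test has power at least $\beta$ on $\{\Delta^{(1,2)}\ge\lambda\}$. Supply a simulated second sample of independent $N(0,\epsilon I_p)$ vectors. This produces a level $\alpha$ one sample test $\varphi_\epsilon$, with power at least $\beta$ whenever
$$\mu'\big(\mathcal I_{n_1}^{-1}+\epsilon I_p/n_2\big)^{-1}\mu\ge\lambda .$$
All laws in the model have Lebesgue densities. By the weak compactness theorem for tests [13, Theorem A.5.1], the power functions of $\varphi_\epsilon$ converge along some sequence $\epsilon\to0$ to the power function of a test. The limiting test has level $\alpha$, and its power is at least $\beta$ whenever $\Delta_{n_1}>\lambda$.

Hence $\Lambda^{(1,2)}\ge\Lambda(n_1,p,M)$, and the same holds with $n_2$. Theorems 3.1 and 3.2 complete the proof. ∎
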